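# Entropy Learning over Many Stages: When Adaptive Randomization Helps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Entropy learning estimates an optimal dynamic treatment regime by a backward sequence of weighted logistic regressions, but the fraction of patients it can use decays exponentially in the number of stages $T$. We ask how many patients are needed when the trial may be designed freely, with assignments that depend on all earlier outcomes. We assume two treatments per stage, a correctly specified linear decision function in $p\le T$ well-conditioned binary covariates, a bounded positive outcome and a bounded total treatment effect. No Markov or margin condition is imposed. Up to constants, the logarithm of the minimax sample size for a small fixed regret lies between $\min(p,\sqrt T)$ and $\min(p+\log T,\sqrt{T\log T})$. Without adaptation it is of order $\sqrt{T\log T}$. Adaptation therefore makes the sample size polynomial when $p=O(\log T)$, but improves the exponent by at most a factor of order $\sqrt{\log T}$ when $p\ge\sqrt T$. We also show that, with two treatments and Q-functions exactly linear in $D$ features, every adaptive trial needs $\exp\{\Omega(\sqrt{\min(D,T)})\}$ patients in the worst case.

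*Key words and phrases:* Adaptive design, dynamic treatment regime, entropy learning, minimax lower bound, sample size.

## 1. Introduction

A dynamic treatment regime selects a treatment at each of several stages from a patient's history. The optimal regime can be estimated from a sequentially randomized trial by modeling treatment contrasts (Murphy, 2003; Robins, 2004) or by weighted classification (Zhao et al., 2015). Jiang et al. (2019) introduced entropy learning, in which the classification loss is logistic, and derived limit distributions for linear rules with a fixed number of stages. They left the choice of sample size as an open question. In his discussion, Kallus (2019) stressed that their weights discard nearly all patients unless the number of stages is very small.

A natural remedy is to change the trial. Under response-adaptive randomization (Cheung et al., 2015; Hu and Kallus, 2020), one can learn the last rule, apply it to all later patients, learn the preceding rule, and so on. No patient is then discarded. However, an error in one rule biases the fits at earlier stages, and these biases can compound. It is not clear whether a better design or estimator can prevent this.

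In this paper we answer the question for the linear model of entropy learning with $p$ binary covariates, under conditions (A1)–(A3) below. Our main result is that every trial, however adaptive, needs $\exp\{\Omega(\min(p,\sqrt T))\}$ patients in the worst case. We also construct an adaptive trial whose size is polynomial in $T$ and $2^p$. The exponent is therefore of order exactly $p$ when $\log T\le p\le\sqrt T$. For $\sqrt T\le p\le T$, ordinary balanced randomization attains the lower bound up to a factor of order $\sqrt{\log T}$ in the exponent.

The closest results come from reinforcement learning. Wang et al. (2021) and Jia et al. (2024) proved exponential lower bounds for data collected without adaptation. For adaptive sampling with linear Q-functions, Weisz, Amortila and Szepesvári (2021) proved an exponential lower bound using exponentially many actions. Weisz, Szepesvári and György (2022) reduced this to polynomially many actions. With a bounded number of actions and a simulator, polynomial upper bounds hold if the optimal value function is linear, or if the Q-functions are linear and transitions are deterministic; see the latter paper. Theorem 4 shows that they fail for linear Q-functions with random transitions, even with two actions. We know of no earlier information-theoretic bound of this kind.

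From the two papers of Weisz and coauthors we borrow the idea of repeated guesses at a hidden vector with geometrically shrinking stakes. The new ingredient is an exact cancellation of regrets that uses only binary decisions with linear effects.

Section 2 describes two learning procedures. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. All proofs are in the supplementary materials at the end of the paper.

## 2. Method

### 2.1 The entropy loss and regret-adjusted outcomes

At stage $t=1,\ldots,T$, with $T\ge2$, a patient with history $S_t$ receives a treatment $A_t\in\{-1,1\}$ and a reward $R_t$. The history contains everything observed before $A_t$, including tailoring covariates $X_t\in\{-1,1\}^p$. Write $X_t^*=(1,X_t^\top)^\top$. A *population* specifies the law of $S_1$ and the conditional laws of $(R_t,S_{t+1})$ given $(S_t,A_t)$. Put $V_{T+1}=0$ and
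$$Q_t(S_t,A_t)=E\{R_t+V_{t+1}(S_{t+1})\mid S_t,A_t\},\qquad V_t(S_t)=\max_aQ_t(S_t,a).$$
The optimal value is $V^*=EV_1(S_1)$. The regret of a regime $d$ is
$$\mathrm{Reg}(d)=V^*-E^d\sum_tR_t=\sum_tE^d\{V_t(S_t)-Q_t(S_t,A_t)\}.\tag{2.1}$$

An *adaptive design* enrolls patients one at a time. It chooses each treatment using the patient's history, all data on earlier patients and external randomization. A *fixed design* may not use data on other patients. The *balanced design* chooses every treatment by a fair coin toss.

Let $\phi(z)=\log(1+e^{-z})$. The entropy loss of Jiang et al. (2019) is $2\phi(A_tf)$. When it is weighted by $Q_t$ under the balanced design, its minimizer given $S_t$ is the log ratio of the two Q-values. A linear decision function is thus correctly specified when
$$f_t:=\log\frac{Q_t(S_t,1)}{Q_t(S_t,-1)}=X_t^{*\top}\beta_t.\tag{2.2}$$
This is a multiplicative structural nested mean model for the optimal regime (Robins, 2004).

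Let $\Lambda$ be a known bound on $\sum_t|\beta_t|_1$, and let $\mathbb P$ denote a sample mean. The *entropy fit at stage $t$ with weight $W$* is a minimizer of
$$\mathbb P\{W\phi(A_tX_t^{*\top}u)\}\quad\text{over }|u|_1\le\Lambda .$$

For coefficients $b=(b_t)$, let $d^b$ be the regime with rules $\mathrm{sgn}(X_t^{*\top}b_t)$, where $\mathrm{sgn}(0)=1$. Define $G_{T+1}=0$ and
$$r_t(b)=(-A_tX_t^{*\top}b_t)_+,\qquad G_t(b)=\sum_{j=t}^TR_j\exp\Big[\min\Big\{\Lambda,\sum_{s=t}^jr_s(b)\Big\}\Big].$$
As in G-estimation, $G_t(b)$ restores the reward lost through treatments that $b$ regards as suboptimal.

### 2.2 Learning from an adaptive design

Fix $\epsilon,\delta\in(0,1)$ and a large constant $C_0$. Set
$$H=\lceil C_0T2^p/\epsilon\rceil,\qquad \eta=H^{-5},\qquad\gamma=H^{-6},\qquad\tau=H^{-8}.$$
Patients are enrolled in cohorts of size $\lceil H^{18}\log(2/\delta)\rceil$. For $t=T,\ldots,1$, perform the following steps, omitting Step 1 when $t=T$.

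**Step 1.** Let $\mathcal B_t$ be the set of $b=(b_s)_{s>t}$ with $\sum_s|b_s|_1\le\Lambda$ and $|b_s-\hat\beta_s|_1\le\eta$ for all $s>t$. For $j=1,\ldots,H^2$:

- Choose $(b^j,v_j)\in\mathcal B_t\times[0,1]$ to maximize $v_j$, subject to $|\hat F_i(b^j)-v_j|\le\tau$ for all $i<j$.
- Enroll a cohort with balanced randomization through stage $t$ and the rules $d^{b^j}$ afterwards. Let $\hat F_j(b)$ be its mean of $G_{t+1}(b)$.
- If $\hat F_j(b^j)\ge v_j-\gamma$, accept $b^j$ and go to Step 2.

**Step 2.** Enroll a new cohort with balanced randomization through stage $t$ and the accepted rules afterwards. Let $\hat\beta_t$ be its entropy fit with weight $\sum_{s\ge t}R_s$.

If Step 1 is infeasible or accepts nothing, the output is arbitrary. Otherwise, let $\hat V$ be the mean of $G_1(\hat\beta)$ in one more balanced cohort.

Step 1 adapts the optimistic elimination of Jiang et al. (2017). It finds later rules whose regret is much smaller than the error $\eta$ in their coefficients, which stops errors from compounding.

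### 2.3 Learning from the balanced design

Under the balanced design we keep the indicator weights of entropy learning for only $\ell=\lceil\sqrt{T\log(pT)}\,\rceil$ stages, and use $G$ beyond them. Switching from importance weights to a model after several stages is familiar in policy evaluation (Thomas and Brunskill, 2016). With $t'=\min(t+\ell,T)$, put
$$W_t(d,b)=\Big[\prod_{s=t+1}^{t'}2I\{A_s=d_s(X_s)\}\Big]\Big\{\sum_{s=t}^{t'}R_s+G_{t'+1}(b)\Big\}.$$
For $t=T,\ldots,1$, let $\tilde d$ maximize $\mathbb PW_t(d,\hat\beta)$ over linear rules $d_{t+1},\ldots,d_{t'}$. Let $\hat\beta_t$ be the entropy fit with weight $W_t(\tilde d,\hat\beta)$. Finally, set $\hat V=\mathbb PG_1(\hat\beta)$.

## 3. Sample Size Theory for Linear Decisions

Fix $c_0\in(0,1)$, $\Lambda>0$ and $\lambda\in(0,1]$. Let $\mathcal P(T,p)$ be the class of populations satisfying the following conditions.

**(A1)** The rewards are nonnegative, $R_T\ge c_0$ and $\sum_tR_t\le1$.

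**(A2)** Model (2.2) holds with $X_t\in\{-1,1\}^p$ and $\sum_t|\beta_t|_1\le\Lambda$.

**(A3)** Under the balanced design, $E(X_t^*X_t^{*\top})\succeq\lambda I$ for every $t$.

**Remark 1.** Condition (A1) puts the total outcome on a scale that does not depend on $T$. The bound in (A2) limits the combined multiplicative effect of all treatments. Condition (A3) ensures that each stage would be a well-conditioned regression if the later optimal rules were known. Main effects and covariate dynamics may depend on the whole history, and treatment effects may be zero or arbitrarily small.

Below, $c$ and $C$ are positive constants that depend only on $(c_0,\Lambda,\lambda)$ and may change from line to line. Put $\theta=\min\{\Lambda,\log(1/c_0)\}$ and $\epsilon_0=(1-e^{-\theta/64})/4$.

### 3.1 Adaptive designs

**Theorem 1.** *For every adaptive design with $n$ patients and every estimated regime $\hat d$, there is a population in $\mathcal P(T,p)$ for which*
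$$P\{\mathrm{Reg}(\hat d)\le\epsilon_0\}\le Cn\exp\{-c\min(p,\sqrt T)\}.$$

**Remark 2.** In the populations used in the proof, the covariate process is known. Under the balanced design, each $X_t$ is uniform on $\{-1,1\}^p$. The difficulty is therefore not caused by collinearity or rare covariate values. By Lemma 1(iii) below, the same bound applies to the probability that $\sum_t|\hat\beta_t-\beta_t|_1\le\epsilon_0$.

**Theorem 2.** *Let $C_0$ be sufficiently large in terms of $(c_0,\Lambda,\lambda)$. The procedure of Section 2.2 uses at most $(T2^p/\epsilon)^C\log(2/\delta)$ patients. For every population in $\mathcal P(T,p)$, with probability at least $1-\delta$,*
$$\sum_t|\hat\beta_t-\beta_t|_1\le\epsilon,\qquad \mathrm{Reg}(d^{\hat\beta})\le\epsilon,\qquad|\hat V-V^*|\le\epsilon.\tag{3.1}$$

In particular, (3.1) gives simultaneous finite-sample confidence statements for all coefficients and for the optimal value.

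### 3.2 Comparison with fixed designs

**Theorem 3.** *(i) Under the balanced design, the procedure of Section 2.3 satisfies (3.1) with probability at least $1-\delta$, for every population in $\mathcal P(T,p)$, provided that*
$$n\ge(pT/\epsilon)^C\exp\{C\sqrt{T\log(pT)}\}\log(2/\delta).$$
*(ii) For every $p\ge1$, every fixed design with $n$ patients and every $\hat d$, there is a population in $\mathcal P(T,p)$ for which*
$$P\{\mathrm{Reg}(\hat d)\le\epsilon_0\}\le\tfrac12+Cn\exp(-c\sqrt{T\log T}).$$

Let $n_{\rm ad}$ be the least $n$ for which some adaptive design and estimator achieve regret at most $\epsilon_0$ with probability at least $3/4$ throughout $\mathcal P(T,p)$. Define $n_{\rm fix}$ in the same way for fixed designs. Theorems 1–3 immediately give the following.

**Corollary 1.** *For $1\le p\le T$,*
$$c\min(p,\sqrt T)-C\le\log n_{\rm ad}\le C\min\{p+\log T,\sqrt{T\log T}\},$$
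$$c\sqrt{T\log T}-C\le\log n_{\rm fix}\le C\sqrt{T\log T}.$$

### 3.3 Linear Q-functions

Model (2.2) leaves the main effects unspecified. One might hope that the fully linear model of Q-learning would permit a polynomial sample size with two treatments. It does not. Conditions (A1)–(A3) play no role in the next result, and its constants are absolute.

**Theorem 4.** *For all $T$ and $D$ there are known features $\Phi_t(S_t,a)\in\mathbb R^D$, with $|\Phi_t|_2\le1$, and a family of two-treatment populations with the following properties.*

*(i) In each population the total reward lies in $\{0,1\}$, and $Q_t=\Phi_t^\top\psi$ for all $t$, for some $\psi$ with $|\psi|_2\le\sqrt D$.*

*(ii) For every adaptive design with $n$ patients and every $\hat d$, some population in the family has*
$$P\{\mathrm{Reg}(\hat d)<1/256\}\le Cn\exp\{-c\sqrt{\min(D,T)}\}.$$
*The same holds if the data are $n$ simulated transitions from adaptively chosen histories and treatments.*

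## 4. Discussion

Several questions remain. First, the bounds on $\log n_{\rm ad}$ differ by a factor of at most order $\sqrt{\log T}$ when $\sqrt T<p\le T$. We have not closed this gap.

Second, Theorem 2 uses the fact that the covariates take finitely many values. We do not know whether a sample size polynomial in $T$ is possible for a fixed number of continuous covariates without a margin condition.

Finally, these results describe worst-case growth rates and are not formulas for sizing a particular trial. We have not optimized the constants or the number of interim analyses, and we do not claim that the searches in Section 2 are computationally efficient.

## Supplementary Materials

### S1. Preliminary lemmas

**Lemma 1.** *Assume (A1) and (A2).*

*(i) Under any rule for assigning treatments from the history, $E\{G_t(\beta)\mid S_t\}=V_t(S_t)$.*

*(ii) $0\le G_t(b)\le e^\Lambda$ and $|G_t(b)-G_t(b')|\le e^\Lambda\sum_{s\ge t}|b_s-b_s'|_1$.*

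*(iii) $\mathrm{Reg}(d^b)\le\sum_t|b_t-\beta_t|_1$.*

*Proof.* By (2.2), $V_t=e^{r_t(\beta)}Q_t(S_t,A_t)$. The truncation in $G_t(\beta)$ is inactive, so $G_t(\beta)=e^{r_t(\beta)}\{R_t+G_{t+1}(\beta)\}$. Backward induction gives (i). Part (ii) follows from $|r_s(b)-r_s(b')|\le|b_s-b_s'|_1$ and (A1). Under $d^b$ we have $r_t(b)=0$, and hence
$$V_t-Q_t=V_t(1-e^{-r_t(\beta)})\le r_t(\beta)\le|b_t-\beta_t|_1 .$$
Now (iii) follows from (2.1). ∎

Write $\phi_t(u)=\phi(A_tX_t^{*\top}u)$, so that $|\nabla\phi_t(u)|_\infty\le1$. Put $K=(p+1)/\{c_0\lambda\phi''(\Lambda)\}$.

**Lemma 2.** *Assume (A1)–(A3), and let randomization be balanced through stage $t$. Suppose that*
$$E|E(W\mid S_t,A_t)-Q_t|\le\zeta_1,\qquad\sup_{|u|_1\le\Lambda}|(\mathbb P-E)W\nabla\phi_t(u)|_\infty\le\zeta_2.$$
*Then the entropy fit $\hat u$ satisfies $|\hat u-\beta_t|_1\le K(\zeta_1+\zeta_2)$.*

*Proof.* Let $L(u)=E\{Q_t\phi_t(u)\}$. Given $S_t$, the conditional gradient at $\beta_t$ is
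$$\frac{X_t^*\{e^{f_t}Q_t(S_t,-1)-Q_t(S_t,1)\}}{2(1+e^{f_t})}=0.$$
On $|u|_1\le\Lambda$, the Hessian of $L$ is at least $c_0\lambda\phi''(\Lambda)I$. Optimality of $\hat u$ gives $(\hat u-\beta_t)^\top\mathbb PW\nabla\phi_t(\hat u)\le0$. Using $|\cdot|_1^2\le(p+1)|\cdot|_2^2$, we obtain
$$K^{-1}|\hat u-\beta_t|_1^2\le(\hat u-\beta_t)^\top\nabla L(\hat u)\le(\zeta_1+\zeta_2)|\hat u-\beta_t|_1.\qquad∎$$

**Lemma 3.** *Consider $L$ families of functions, each indexed by a subset of $[-\Lambda,\Lambda]^q$. Suppose the functions are bounded in absolute value by $M\ge1$ and are $M$-Lipschitz in the index for $|\cdot|_1$. Let $\zeta,\delta\in(0,1)$. For an i.i.d. sample of size at least*
$$C(M/\zeta)^2\{\log(2L/\delta)+q\log(2Mq/\zeta)\},$$
*all sample means are within $\zeta$ of their expectations with probability at least $1-\delta$.*

*Proof.* Each index set has a $\zeta/(4M)$-net with at most $(CMq/\zeta)^q$ points. Apply Hoeffding's inequality at level $\zeta/2$ to the net points, and take a union bound. ∎

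**Lemma 4.** *Take any binary covariate process and any coefficients with $\sum_t|\beta_t|_1\le\theta$. Let $R_t=0$ for $t<T$, and let $R_T\in\{c_0,1\}$ have conditional mean $\exp\{-\sum_tr_t(\beta)\}$. Then (A1) and (A2) hold, and $V^*=1$.*

*Proof.* The stated mean lies in $[c_0,1]$. At every history some treatment makes $r_t(\beta)=0$. Backward induction therefore gives $Q_t=\exp\{-\sum_{s\le t}r_s(\beta)\}$. The log ratio is $(X_t^{*\top}\beta_t)_+-(-X_t^{*\top}\beta_t)_+=X_t^{*\top}\beta_t$. ∎

### S2. Proof of Theorem 1

Put
$$k=\lfloor\min(p,\sqrt{T/2})/400\rfloor,\qquad m=400k,\qquad h=m/2+k.$$
By enlarging $C$, we may assume that $k\ge1$. Then $2k+1\le m/120$. We construct a population $P_\sigma$ for each $\sigma\in\{-1,1\}^m$.

The idea is that the treatments guess the coordinates of $\sigma$, and successive wrong guesses cost $h,h-1,\ldots$ units. Later stages collect the rest of the sum $h+(h-1)+\cdots+1$, which conceals the number of errors. Any deviation at those stages leaves a small linear function of $\sigma$. Further guesses, at lower stakes, erase it.

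**Construction.** Use $m$ blocks of $m+2k+1\le2m$ stages, and set $\beta_t=0$ at all remaining stages. Block $b$ has scale
$$\alpha_b=\theta2^{-b}/(2m^2).$$
Partition $\{1,\ldots,m\}$ into four equal sets $I_1,\ldots,I_4$, and extend the sequence by $I_{b+4}=I_b$.

Block $b$ begins with $m$ *guess stages*, one for each coordinate. They occur in a fixed order that starts with $I_b$. Write $w_{bi}$ for the treatment at the stage for coordinate $i$, and let
$$y_b=\#\{i:w_{bi}\ne\sigma_i\}=\frac m2-\frac12\sum_iw_{bi}\sigma_i.\tag{S.1}$$
The block ends with $2k+1$ *settlement stages*, indexed by $j=m/2-k,\ldots,h$. Write $u_{bj}$ for their treatments, and let $N_b=\sum_j(1-u_{bj})/2$ count those equal to $-1$.

Define $a_i^{(0)}=0$ and
$$a_i^{(b)}=a_i^{(b-1)}I(i\notin I_b)+\alpha_bN_bw_{bi}/2.\tag{S.2}$$
These quantities depend only on the treatments. Each coordinate is reset every fourth block, so
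$$|a_i^{(b-1)}|\le\tfrac12(2k+1)(2+4+8+16)\alpha_b\le\alpha_bm/8.\tag{S.3}$$

At the guess stage for coordinate $i$, let $y$ be the number of wrong guesses made earlier in the block. Set
$$f_t=\sigma_ig_t,\qquad g_t=\alpha_b(h-y)+2a_i^{(b-1)}\sigma_iI(i\in I_b).\tag{S.4}$$
At settlement stage $j$, set
$$f_t=\alpha_b(y_b-j).\tag{S.5}$$

**Verification of the conditions.** At every stage, take as covariates the guesses already made in the current block. At a guess stage with $i\in I_b$, also take $w_{b'i}$ and all products $u_{b'j}w_{b'i}$, for $\max(1,b-4)\le b'<b$. There are at most $m\le p$ covariates, because $m/4+4(2k+2)\le m$. Fill all unused positions with fresh independent random signs.

This covariate process does not involve $\sigma$. Under the balanced design, the covariates at each stage are independent uniform signs, so (A3) holds.

Both (S.4) and (S.5) are affine in these covariates, with nonrandom coefficients. The term $\sigma_i\alpha_b(h-y)$ has coefficient norm $\alpha_bh$. The term $2a_i^{(b-1)}$ has coefficient norm at most $30(2k+1)\alpha_b\le\alpha_bm/4$. The coefficient norm of (S.5) is at most $\alpha_bh$. Thus $|\beta_t|_1\le\alpha_bm$ in block $b$, and
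$$\sum_t|\beta_t|_1\le\sum_b2m^2\alpha_b\le\theta .$$
Lemma 4 now defines $P_\sigma\in\mathcal P(T,p)$.

**Cancellation.** Call $\sigma$ *typical* for a treatment sequence if $|y_b-m/2|\le k$ for every $b$. Suppose that it is typical.

We first check that $g_t\ge0$ at every guess stage. If $i\in I_b$, then $y<m/4$, and (S.3) applies. If $i\notin I_b$, then $y\le y_b\le h$. Hence $r_t(\beta)=g_tI(w_{bi}\neq\sigma_i)$. Since $2\sigma_iI(w_{bi}\ne\sigma_i)=\sigma_i-w_{bi}$, the guess stages of block $b$ contribute
$$\alpha_b\sum_{y=0}^{y_b-1}(h-y)+\sum_{i\in I_b}a_i^{(b-1)}(\sigma_i-w_{bi})\tag{S.6}$$
to $\sum_tr_t(\beta)$.

At settlement stage $j$,
$$r_t(\beta)=\alpha_b\{(j-y_b)_++I(u_{bj}=-1)(y_b-j)\}.$$
Because $m/2-k\le y_b\le h$,
$$\sum_{j=m/2-k}^h(j-y_b)_+=\frac{(h-y_b)(h-y_b+1)}2=\frac{h(h+1)}2-\sum_{y=0}^{y_b-1}(h-y).\tag{S.7}$$
The quadratic terms in (S.6) and (S.7) cancel. Apart from terms that depend only on the treatments, block $b$ therefore contributes
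$$\alpha_bN_by_b+\sum_{i\in I_b}a_i^{(b-1)}\sigma_i .$$
By (S.1) and (S.2), this equals $\sum_i(a_i^{(b-1)}-a_i^{(b)})\sigma_i+\alpha_bN_bm/2$. Summing over the blocks and using (S.3) gives
$$\sum_tr_t(\beta)=\Gamma-\sum_ia_i^{(m)}\sigma_i,\qquad\Big|\sum_ia_i^{(m)}\sigma_i\Big|\le\theta2^{-m},\tag{S.8}$$
where $\Gamma$ is a function of the treatments alone.

**Coupling.** Let $P_0$ have the same covariate process, and an outcome in $\{c_0,1\}$ with mean $e^{-\bar\Gamma}$. Here $\bar\Gamma$ is $\Gamma$ truncated to $[0,\theta]$. This reference population need not belong to $\mathcal P(T,p)$.

Draw $\sigma$ uniformly. Run the trial under $P_0$ and under $P_\sigma$ with the same random numbers, generating each outcome by thresholding a uniform variable. The runs agree until an outcome differs.

The entire reference run is independent of $\sigma$. By Hoeffding's inequality, $\sigma$ is atypical for any given patient in that run with probability at most $2me^{-2k^2/m}$. When it is typical, (S.8) shows that the two outcome means differ by at most $\theta2^{-m}$. The runs therefore differ with probability at most
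$$n\{2me^{-2k^2/m}+\theta2^{-m}/(1-c_0)\}\le Cne^{-cm}.\tag{S.9}$$

**Regret.** Suppose a patient has $y_1\ge m/4$. Since $a^{(0)}=0$, each of the first $m/4$ wrong guesses has $r_t(\beta)\ge\alpha_1m/4$. Hence $\sum_tr_t(\beta)\ge\theta/64$.

The regime $\hat d$ from the reference run is independent of $\sigma$. A new patient following it has $y_1<m/4$ with probability at most $e^{-m/8}$. By Markov's inequality, outside an event of probability $2e^{-m/8}$, the conditional probability of $y_1\ge m/4$ given $(\hat d,\sigma)$ is at least $1/2$. In that case the regret under $P_\sigma$ is at least $(1-e^{-\theta/64})/2>\epsilon_0$.

Together with (S.9), this shows that the average over $\sigma$ of $P_\sigma\{\mathrm{Reg}(\hat d)\le\epsilon_0\}$ is at most $2e^{-m/8}+Cne^{-cm}$. Since $m\ge c\min(p,\sqrt T)$, the theorem follows. ∎

### S3. Proof of Theorem 2

There are at most $H^3$ cohorts, which gives the sample size. Each cohort is i.i.d. given the earlier data. Apply Lemma 3 to each one, with failure probability $\delta/H^3$. For large $C_0$, with probability at least $1-\delta$, all means of the $G$ functions and all gradient coordinates in Step 2 are within $\tau$ of their expectations, uniformly in their arguments. We work on this event.

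We prove $|\hat\beta_t-\beta_t|_1\le\eta$ by backward induction. For $t=T$, Lemma 2 gives an error of at most $K\tau\le\eta$. Now let $t<T$, and assume the claim for all later stages.

Let $\bar V=EV_{t+1}(S_{t+1})$ under the balanced design. Let $F_i(b)$ be the expectation of $G_{t+1}(b)$ under the design of cohort $i$. By Lemma 1(i), $F_i(\beta)=\bar V$ for every $i$. Thus $((\beta_s)_{s>t},\bar V)$ is always feasible in Step 1, and $v_j\ge\bar V$.

**Step 1 accepts a candidate.** For $b\in\mathcal B_t$, put
$$\Delta_b(s,x,a)=(-ax^{*\top}b_s)_+-(-ax^{*\top}\beta_s)_+ .$$
Its entries are at most $2\eta$ in absolute value. The truncation in $G_{t+1}$ is inactive on $\mathcal B_t$. Using $|e^z-1-z|\le z^2$ for $|z|\le1$, we obtain
$$|F_i(b)-\bar V-\nu_i^\top\Delta_b|\le e^\Lambda(2T\eta)^2\le\tau.\tag{S.10}$$
Here, with expectation under the design of cohort $i$,
$$\nu_i(s,x,a)=E\Big[I(X_s=x,A_s=a)\sum_{l\ge s}R_l\exp\Big\{\sum_{u=t+1}^lr_u(\beta)\Big\}\Big].$$

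Let $x_i=(1,\nu_i)$ and $z_j=(\bar V-v_j,\Delta_{b^j})$. Their dimension is at most $1+T2^{p+1}\le H$. Also $|x_i|_2\le1+Te^\Lambda\le H$ and $|z_j|_2^2\le2$.

Suppose that all $H^2$ candidates are rejected. Feasibility, rejection and (S.10) give
$$|x_i^\top z_j|\le3\tau\quad(i<j),\qquad|x_j^\top z_j|\ge\gamma-2\tau\ge\gamma/2.$$
Put $\Sigma_j=\tau^2I+\sum_{i<j}x_ix_i^\top$. Then $z_j^\top\Sigma_jz_j\le9H^2\tau^2$. By the Cauchy–Schwarz inequality,
$$x_j^\top\Sigma_j^{-1}x_j\ge\frac{\gamma^2}{36H^2\tau^2}=\frac{H^2}{36}\ge1.$$
Hence $\det\Sigma_{j+1}\ge2\det\Sigma_j$. All eigenvalues of $\Sigma_{H^2+1}$ are at most $\tau^2+H^4$. It follows that $2^{H^2}\le(1+H^{20})^H$, which is false for large $C_0$.

**Step 2 restores the accuracy.** Let $b^j$ be accepted. Under $d^{b^j}$ we have $G_{t+1}(b^j)=\sum_{s>t}R_s$, and acceptance gives $F_j(b^j)\ge\bar V-\gamma-\tau$.

The weight $W$ in Step 2 satisfies $E(W\mid S_t,A_t)\le Q_t$, since no continuation is better than the optimal one. Therefore
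$$E|E(W\mid S_t,A_t)-Q_t|=\bar V-F_j(b^j)\le\gamma+\tau.$$
Lemma 2 gives $|\hat\beta_t-\beta_t|_1\le K(\gamma+2\tau)\le\eta$, because $3K\le H$. This completes the induction.

The total coefficient error is at most $T\eta\le\epsilon$. Lemma 1 gives the regret bound and $|\hat V-V^*|\le\tau+e^\Lambda T\eta\le\epsilon$. ∎

### S4. Proof of Theorem 3

**Part (i).** Put $B=6Ke^\Lambda T$ and $\zeta=\epsilon/(2e^\Lambda TB^{1+T/\ell})$. By Sauer's lemma, there are at most $2^{(p+1)^2}$ linear rules on $\{-1,1\}^p$.

Apply Lemma 3 to $G_1(b)$, to $W_t(d,b)$ and to the coordinates of $W_t(d,b)\nabla\phi_t(u)$, for all $t$ and $d$. We may take $M=2^{\ell+1}e^\Lambda$, $q=(T+1)(p+1)$ and $\log L\le CTp^2$. Since $\log B\le C\log(pT)$, the stated sample size makes all deviations at most $\zeta$ with probability at least $1-\delta$. We work on this event. In the expectations below, estimated quantities are held fixed.

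Let $e_t=|\hat\beta_t-\beta_t|_1$ and $\bar e_t=e^\Lambda\sum_{s>t+\ell}e_s$. By Lemma 1(i), $E\{W_t(d,\beta)\mid S_t,A_t\}$ is the expected reward from following $d$ through stage $t'$ and acting optimally afterwards. It is at most $Q_t$, with equality for $d=d^\beta$.

The product of weights in $W_t$ has mean one, so Lemma 1(ii) gives
$$E|W_t(d,\hat\beta)-W_t(d,\beta)|\le\bar e_t .$$
The choice of $\tilde d$ then implies $EQ_t-EW_t(\tilde d,\beta)\le2\zeta+2\bar e_t$. Lemma 2 applies with $\zeta_1=2\zeta+3\bar e_t$ and $\zeta_2=\zeta$. It yields
$$e_t\le3K\Big(\zeta+e^\Lambda\sum_{s>t+\ell}e_s\Big).$$
Backward induction gives $e_t\le\zeta B^{1+\lfloor(T-t)/\ell\rfloor}$. Thus $\sum_te_t\le\epsilon/(2e^\Lambda)$, and Lemma 1 gives (3.1).

**Part (ii).** By enlarging $C$, we may assume that $T$ is large. Put $m=\lceil\sqrt{T\log T}\,\rceil\ge8$. After stage 1, form $J=\lfloor(T-1)/m\rfloor$ blocks of $m$ stages, and set $\beta_t=0$ at any remaining stages. Let $\kappa_b=(\theta/18)(4/m)^b$ for $b\ge0$.

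Fix signs $\sigma_t$ and $\vartheta$, and put $\xi_t=I(A_t\ne\sigma_t)$. Starting from $Z_2=\kappa_0$, define for $t$ in block $b$
$$Z_{t+1}=Z_t-\kappa_b\,\mathrm{sgn}(Z_t)\xi_t,\qquad X_{t1}=A_1\mathrm{sgn}(Z_t).$$
All other covariates are fresh independent signs. Under the balanced design $A_1$ is independent of $Z_t$, so (A3) holds.

Set $f_1=2\vartheta\kappa_0$, and set $f_t=\sigma_t\kappa_b(1+\vartheta X_{t1})$ in block $b$. The total coefficient norm is at most $2\kappa_0+2m\sum_{b\ge1}\kappa_b\le\theta$. Lemma 4 gives a population in $\mathcal P(T,p)$. In it,
$$\sum_tr_t(\beta)=\kappa_0+\sum_b\sum_{t\in\text{block }b}\kappa_b\xi_t-\vartheta A_1Z_{\rm end},\tag{S.11}$$
where $Z_{\rm end}$ is the value of $Z$ after block $J$.

A stage with $\xi_t=1$ replaces $|Z|$ by $\big||Z|-\kappa_b\big|\le\max(|Z|-\kappa_b,\kappa_b)$. Since $\kappa_{b-1}=m\kappa_b/4$, we have $|Z_{\rm end}|\le\kappa_J$ whenever every block contains at least $m/4$ such stages.

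Draw the $\sigma_t$ independently and uniformly. Under a fixed design, $\sigma_t$ is independent of the earlier signs and of a given patient's $(S_t,A_t)$. That patient's $\xi_t$ are therefore independent fair bits. Some block has fewer than $m/4$ ones with probability at most $Je^{-m/8}$.

Given $\sigma$, the treatments and covariates have the same law for both values of $\vartheta$. By (S.11), the total variation distance between the two laws of the data, averaged over $\sigma$, is at most
$$n\{Je^{-m/8}+2\kappa_J/(1-c_0)\}\le Cne^{-c\sqrt{T\log T}}.$$
Fix a $\sigma$ for which the distance satisfies this bound. Any regime has regret at least $(1-e^{-2\kappa_0})P(A_1\ne\vartheta)$. Its regrets in the two populations thus sum to more than $2\epsilon_0$. The two events of success are disjoint, so their probabilities sum to at most one plus the total variation distance. ∎

### S5. Proof of Theorem 4

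Use the notation of Section S2, with $\sqrt D$ in place of $p$ and with $\theta=1/4$. Again we may assume $k\ge1$. Keep the guess stages, but replace the settlement stages of each block by a single stage. Before that stage, an index $U_b$ is drawn uniformly from $\{m/2-k,\ldots,h\}$ and observed. Put $N_b=2k+1$ if the settlement treatment is $-1$, and $N_b=0$ otherwise. Define $a^{(b)}$ by (S.2) and $g_t$ by (S.4). Inequality (S.3) still holds.

Assign to each stage a *charge*
$$q_t=\begin{cases}g_t(1-w_{bi}\sigma_i)/2&\text{at a guess stage},\\[2pt] \alpha_b\{(h-y_b)(h-y_b+1)/2+N_b(y_b-U_b)\}&\text{at a settlement stage}.\end{cases}$$
Each charge is a polynomial of degree at most two in $\sigma$, with coefficients determined by $(S_t,A_t)$. The two types are bounded in absolute value by $\alpha_bm$ and $\alpha_bm^2$, respectively. Hence $\sum_t|q_t|\le1/4$ for every history and every $\sigma$.

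The patient leaves the trial at the first of the following events:

- after a guess, the number of wrong guesses in the current block exceeds $h$;
- after the last guess of a block, that number is below $m/2-k$;
- block $m$ is completed.

On leaving at stage $t$, the patient receives a Bernoulli reward with mean $1/2-\sum_{s\le t}q_s$. All other rewards are zero.

**Linearity.** We claim that, at every history of a patient who has not left,
$$Q_t=\tfrac12-\sum_{s\le t}q_s.\tag{S.12}$$
Use backward induction. If the patient leaves at stage $t$, (S.12) holds by definition. If the next stage is a guess, then $g_{t+1}\ge0$ as in Section S2, so the smaller of its two possible charges is zero. If the next stage is a settlement, then $|y_b-m/2|\le k$, and the smaller charge is
$$\alpha_b\{(h-y_b)(h-y_b+1)/2-(2k+1)(U_b-y_b)_+\}.$$
By (S.7), this has mean zero over $U_b$. The claim follows.

Let $\psi$ list the multilinear monomials in $\sigma$ of degree at most two. There are at most $m^2\le D$ of them, and we pad with zeros. Let $\Phi_t$ list the coefficients of (S.12), and set $\Phi_t=0$ after the patient has left. Then $Q_t=\Phi_t^\top\psi$ and $|\psi|_2\le\sqrt D$. Parseval's identity on $\{-1,1\}^m$ gives $|\Phi_t|_2\le3/4$. This proves (i).

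**Lower bound.** The guess charges in a block sum to (S.6) for every $\sigma$. The second equality in (S.7) also holds for every $y_b\ge0$. The calculation leading to (S.8) therefore shows that, along any complete sequence of $m$ blocks,
$$\sum_tq_t=\Gamma-\sum_ia_i^{(m)}\sigma_i\quad\text{for every }\sigma .$$
Here $\Gamma$ depends only on the treatments and the $U_b$. Averaging over $\sigma$ shows that $|\Gamma|\le1/4$.

In the reference population, let nobody leave early and let the final reward have mean $1/2-\Gamma$. Couple it with the population for a uniform $\sigma$, as in Section S2. A patient's data can differ only through an early departure or through the final reward. These have probabilities at most $2me^{-2k^2/m}$ and $2^{-m}$, respectively. The same bounds hold for a single simulated transition from any history chosen in the reference run. The two runs therefore differ with probability at most $Cne^{-cm}$.

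Consider the first-block guesses that the reference estimate $\hat d$ makes for a patient who does not leave. They are independent of $\sigma$, so at least $m/4$ are wrong with probability at least $1-e^{-m/8}$. In that case the patient cannot leave before making $m/4$ wrong guesses. At each of them, $V_t-Q_t=g_t\ge\alpha_1m/4$. By (2.1), the regret is at least $\alpha_1m^2/16=1/256$. Averaging over $\sigma$ and using $m\ge c\sqrt{\min(D,T)}$ proves (ii). ∎

## References

Cheung, Y. K., Chakraborty, B. & Davidson, K. W. (2015). Sequential multiple assignment randomized trial (SMART) with adaptive randomization for quality improvement in depression treatment program. *Biometrics* **71**, 450–459.

Hu, Y. & Kallus, N. (2020). DTR bandit: Learning to make response-adaptive decisions with low regret. arXiv:2005.02791.

Jia, Z., Rakhlin, A., Sekhari, A. & Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

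Jiang, B., Song, R., Li, J. & Zeng, D. (2019). Entropy learning for dynamic treatment regimes. *Stat. Sin.* **29**, 1633–1655.

Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. & Schapire, R. E. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *Proc. International Conference on Machine Learning*.

Kallus, N. (2019). Comment: Entropy learning for dynamic treatment regimes. *Stat. Sin.* **29**. arXiv:2004.02778.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Statist. Soc.* B **65**, 331–366.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. *Proc. Second Seattle Symposium in Biostatistics*, 189–326.

Thomas, P. & Brunskill, E. (2016). Data-efficient off-policy policy evaluation for reinforcement learning. *Proc. International Conference on Machine Learning*.

Wang, R., Foster, D. P. & Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *International Conference on Learning Representations*. arXiv:2010.11895.

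Weisz, G., Amortila, P. & Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *Proc. Algorithmic Learning Theory*. arXiv:2010.01374.

Weisz, G., Szepesvári, C. & György, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *Proc. Algorithmic Learning Theory*.

Zhao, Y., Zeng, D., Laber, E. & Kosorok, M. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. *J. Am. Statist. Assoc.* **110**, 583–598.
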